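# Threshold Rates of Universal Code Ensembles: Can Anything Beat Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resch and Yuan compared random linear codes with uniformly random codes and concluded that linear is best. We ask whether some third ensemble does better. We consider all *universal* ensembles: the coordinates of the encoding are independent copies of a random function under which distinct messages collide with probability at most $1/q+o(1)$. No algebraic structure is assumed. The alphabet size $q$, the input list-size $\ell$ and the radius $\rho\in(0,1-\ell/q)$ are fixed.

First, at a rate $R$ that is a sufficiently small $\varepsilon$ below capacity, we show that every universal ensemble needs list-size $\frac{\log_q\binom q\ell-R}{\varepsilon}-O(1)$ for list-recovery. This was known for random linear codes. Combined with recent upper bounds, it shows that for list-decoding over a finite field, random linear codes have the best list-size of any universal ensemble, up to an additive constant.

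Second, we explain the term $-R$. If an ensemble with $M$ messages has at most $M^{2+\beta+o(1)}$ correlated pairs of collision events, then $-R$ can be replaced by $-\beta R$. For $\beta<1$ and $q$ a prime power coprime to $\ell$, unions of random cosets of a random linear code attain the resulting threshold rate exactly, for all large list-sizes.

Finally, random linear codes have exactly the optimal threshold rate among universal ensembles for list-of-2 decoding over every finite field and for list-of-3 decoding over $\mathbb F_2$.

## 1 Introduction

A *code* is a subset $\mathcal C\subseteq\Sigma^n$, where $\Sigma$ is an alphabet of size $q$. For a word $\vec x$ and a tuple $\vec S=(S_1,\dots,S_n)$ of $\ell$-element subsets of $\Sigma$, let $d(\vec x,\vec S)$ be the fraction of indices $i$ with $x_i\notin S_i$. The code is *$(\rho,\ell,L)$-list-recoverable* if, for every $\vec S$, fewer than $L$ codewords satisfy $d(\vec x,\vec S)\le\rho$. The case $\ell=1$ is *$(\rho,L)$-list-decoding*, also called list-of-$(L-1)$ decoding.

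Throughout, we fix integers $1\le\ell<q$ and a radius $\rho\in(0,1-\ell/q)$, and we put
$$h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho},\qquad C=1-h_{q,\ell}(\rho),\qquad \Lambda=\log_q\binom q\ell .$$
Here $C$ is the list-recovery capacity, and $0<C<1\le\Lambda$. We write $h_q=h_{q,1}$.

Resch and Yuan [RY22] showed that at rate $R=C-\varepsilon$, uniformly random codes (RCs) have list-size about $\Lambda/\varepsilon$. For random linear codes (RLCs) they proved the smaller lower bound $(\Lambda-R)/\varepsilon$. They also showed that RLCs beat RCs for certain small lists. This raises a question that a comparison of two ensembles cannot answer:

> *Linear dependencies among codewords can reduce the list-size. Could dependencies of some other kind reduce it further?*

**Random Ensembles of Codes.** The question needs a class of competitors, since an unrestricted ensemble could simply output an optimal code. We keep two features shared by RCs and RLCs: independent coordinates and universality in the sense of Carter and Wegman [CW79].

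An *ensemble of rate $R>0$* specifies, for each $n$, a set $\mathcal M$ of $M=q^{(R+o(1))n}$ messages and a random function $f:\mathcal M\to\Sigma$. It outputs the code
$$\{(f_1(a),\dots,f_n(a)):a\in\mathcal M\},$$
where $f_1,\dots,f_n$ are independent copies of $f$. The ensemble is *universal* if
$$\max_{a\ne b}\Pr[f(a)=f(b)]\le 1/q+o(1).$$
A uniformly random function gives an RC, and a uniformly random linear form gives an RLC. The class contains every pairwise independent hash family. It also contains the random puncturing, with replacement, of any code of size $M$ and relative distance $1-1/q-o(1)$, linear or not.

### 1.1 Our Results

One statistic of the ensemble governs our bounds. For $a\neq b$, let $e_{ab}=\mathbf 1[f(a)=f(b)]-1/q$. An ensemble has *energy exponent at most $\beta$* if, for every fixed $\gamma>0$,
$$\#\{(a,b,c,d):a\ne b,\ c\ne d,\ \mathbb E[e_{ab}e_{cd}]>\gamma\}\le M^{2+\beta+o(1)}.$$
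RCs, and more generally 4-wise independent hash families, satisfy this with $\beta=0$. In an RLC the correlated quadruples are those with $a-b$ parallel to $c-d$, so the least valid $\beta$ is $1$. Every universal ensemble has energy exponent at most $1$ (Corollary 2.3).

Let $D_L$ be the exponent of the probability that $L$ independent uniform words lie within distance $\rho$ of a common $\vec S$. It is defined precisely in Section 2.2, where we show that $D_L=LC-\Lambda+O(e^{-cL})$ for some $c>0$.

**List-Recoverability of Universal Ensembles.** Our main result holds over alphabets of any size.

**Theorem 1.1 (Upper Bound on the Threshold Rate).** *There is $L_0=L_0(q,\ell,\rho)$ such that the following holds for all $L\ge L_0$ and $\beta\in[0,1]$. A code drawn from a universal ensemble with energy exponent at most $\beta$ and rate*
$$R>\frac{D_L}{L-\beta}$$
*is not $(\rho,\ell,L)$-list-recoverable, with probability $1-e^{-\Omega(n)}$. In particular, this holds for every universal ensemble of rate $R>D_L/(L-1)$.*

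To match this bound we interpolate between RCs and RLCs. The *$\beta$-coset ensemble* over $\mathbb F_q$ is a union of $\lceil q^{(1-\beta)Rn}\rceil$ independent uniformly random cosets of an RLC of rate $\beta R$.

**Theorem 1.2 (Matching Ensembles).** *Let $q$ be a prime power with $\gcd(q,\ell)=1$, and let $\beta\in[0,1)$. The $\beta$-coset ensemble is universal and has energy exponent at most $\beta$. There is $L_1=L_1(q,\ell,\rho,\beta)$ such that, for $L\ge L_1$ and $R<D_L/(L-\beta)$, it is $(\rho,\ell,L)$-list-recoverable with high probability.*

The coprimality condition always holds for list-decoding, and for list-recovery over prime fields. Near capacity, the two theorems read as follows.

**Corollary 1.3.** *Fix $\delta>0$ and $\beta\in[0,1]$. Let $\varepsilon>0$ be sufficiently small and $R=C-\varepsilon$.*

1. *Every universal ensemble of rate $R$ and energy exponent at most $\beta$ is with high probability not $\big(\rho,\ell,\lfloor\frac{\Lambda-\beta R}{\varepsilon}-\delta\rfloor\big)$-list-recoverable.*
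2. *If $\beta<1$ and $q$ is a prime power coprime to $\ell$, the $\beta$-coset ensemble of rate $R$ is with high probability $\big(\rho,\ell,\lfloor\frac{\Lambda-\beta R}{\varepsilon}\rfloor+1\big)$-list-recoverable.*

The two lower bounds of [RY22] are thus the cases $\beta=0$ and $\beta=1$ of one statement. Letting $\beta\to1$ shows that, for prime powers $q$ coprime to $\ell$, the infimum of the leading constant in the list-size over all universal ensembles is exactly $\Lambda-C$.

For $\ell=1$, Yuan and Zhu [YZ26, Theorem 1.2] and Silas [Sil26] proved that an RLC over $\mathbb F_q$ of rate $1-h_q(\rho)-\varepsilon$ is with high probability $(\rho,h_q(\rho)/\varepsilon+O_{q,\rho}(1))$-list-decodable. In this case $(\Lambda-R)/\varepsilon=h_q(\rho)/\varepsilon+1$. So for small $\varepsilon$, no universal ensemble improves on the list-size of RLCs by more than an additive constant.

| Source | Ensemble | List-size, up to $O(1)$ |
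|---|---|---|
| [RY22] | RC | $=\Lambda/\varepsilon$ |
| [GLM+22] for $\ell=1$; [RY22] | RLC | $\ge(\Lambda-R)/\varepsilon$ |
| [YZ26], [Sil26] | RLC, $\ell=1$ | $\le(\Lambda-R)/\varepsilon$ |
| Corollary 1.3 | any universal ensemble | $\ge(\Lambda-R)/\varepsilon$ |
| Corollary 1.3 | universal, energy exponent $\le\beta$ | $\ge(\Lambda-\beta R)/\varepsilon$ |
| Corollary 1.3 | $\beta$-coset, $\beta<1$, $\gcd(q,\ell)=1$ | $=(\Lambda-\beta R)/\varepsilon$ |

*Figure 1: List-sizes at rate $R=C-\varepsilon$, for fixed $q,\ell,\rho,\beta$ and small $\varepsilon$.*

**List-decoding with small lists.** In the two small cases studied in [RY22], RLCs are exactly optimal.

**Theorem 1.4.** *Let $\ell=1$, and suppose that $L=3$, or that $q=2$ and $L=4$. Every universal ensemble of rate $R>D_L/(L-1)$ is with high probability not $(\rho,L)$-list-decodable. If $q$ is a prime power, an RLC of rate $R<D_L/(L-1)$ is with high probability $(\rho,L)$-list-decodable.*

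The second assertion is essentially that of [GMR+21, RY22]. The first, specialized to RLCs, gives the upper bounds requested in the first open problem of [RY22].

### 1.2 Techniques

**Chains in place of rank.** The threshold theorem for RLCs [MRR+20] compares the entropy of each linear image of a type with its dimension. A general ensemble has no linear maps to work with. Instead, we plant one bad list and record which subsets of a second list become correlated as a result.

A *chain* is a sequence of such subsets in which each has an element not seen before. By the Johnson bound, every step of a chain cuts the number of possible second lists by a factor of order $M$. If the first subset is a pair, the energy assumption improves the first factor to about $M^{2-\beta}$. A second moment argument then reduces Theorem 1.1 to an inequality about densities on $\Sigma^L$.

**The entropy inequality.** We must show that a density whose correlations have only short chains predicts the bad type poorly. Each step of a greedy chain gains at most $C$, and the work lies in saving a further additive constant. If the trivial bound is nearly attained, we show that a constant fraction of all *pairs* of coordinates are correlated. We then restart the chain from a large star of such pairs. The symbols on this star nearly determine the input list, which yields the term $\Lambda$.

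### 1.3 Related Work

**List Size Lower Bounds for Random (Linear) Codes.** Second moment lower bounds appear in [GN14, LW21]. The threshold framework is due to [MRR+20] for RLCs and to [GMR+21] for RCs, whose threshold is $D_L/L$. Our reference type is the one in [RY22]. Our greedy blocks adapt the decompositions in [GLM+22, RY22], which are related to the increasing sequences of [GHK11]. Those arguments use linear algebra throughout. Boosting a weak second moment bound by concentration is an idea of Frieze [Fri90].

**List Size Upper Bounds.** RLCs over a fixed field have list-size $O(1/\varepsilon)$ for list-decoding [GHK11] and for list-recovery from errors [DMRR25]. Random puncturings of codes of large distance are studied in [Woo13, RW14, LP20, GM22]. The closest of these to our work is by Guruswami and Mosheiff [GM22], who show that puncturings of low-bias *linear* codes are at least as good as RLCs. We bound performance in the opposite direction and allow nonlinear mother codes.

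**Bounds for Arbitrary Codes.** Blinovsky [Bli86] proved a lower bound of order $\log(1/\varepsilon)$ on the list-size of arbitrary binary codes. For average-radius list-decoding, Zhang and Shangguan [ZS26] prove a bound of order $1/\varepsilon$. The rate $D_L/(L-1)$ is the classical bound from random coding with expurgation. Theorem 1.1 therefore says that, for large $L$, no universal ensemble passes the expurgation bound.

### 1.4 Open Problems

- Our $L_0$ depends on $\rho$. Does the upper bound $D_L/(L-1)$ hold for every $L$ and $\rho$?
- What is the best leading constant when $\gcd(q,\ell)>1$? Theorem 1.1 still applies. The proof of Theorem 1.2 does not, because an input list can then be invariant under a nonzero translation.

### 1.5 Organization

Section 2 sets up notation and tools. Section 3 proves Theorems 1.1 and 1.2 and Corollary 1.3. Section 4 proves Theorem 1.4. One claim is proved in Appendix A.

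## 2 Preliminaries

**Miscellaneous Notations.** Logarithms, entropies $H$ and divergences $D(\cdot\|\cdot)$ are in base $q$. We write $U$ for the uniform distribution on the set at hand, and $D(\tau)=D(\tau\|U)$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$, all other parameters being fixed. A function or distribution on $\Sigma^I$ is *symmetric* if it is unchanged when one permutation of $\Sigma$ is applied to all coordinates.

### 2.1 Information-Theoretic Concepts

A *density* on $\Sigma^I$ is a function $\nu\ge0$ with $\mathbb E_U\nu=1$. The corresponding distribution is $\nu U$. The *gain* of a positive density on a distribution $\tau$ is
$$g_\tau(\nu)=\mathbb E_{x\sim\tau}\log\nu(x)=D(\tau)-D(\tau\|\nu U)\le D(\tau).\tag{1}$$

Fix a real orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ of $L^2(\Sigma,U)$, and note that $|\phi_i|\le\sqrt q$. Expand $\nu=\sum_\alpha\hat\nu(\alpha)\prod_i\phi_{\alpha_i}(x_i)$. Let $\nu^{=T}$ be the sum of the terms with $\operatorname{supp}\alpha=T$. It does not depend on the basis, and it has mean zero in each coordinate of $T$. The marginal density on $K\subseteq I$ is $\nu_K=\sum_{T\subseteq K}\nu^{=T}$. Put
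$$\mathcal F(\nu)=\{T\ne\emptyset:\nu^{=T}\ne0\}.$$
If $\nu$ is symmetric, so is each $\nu^{=T}$. In that case $\mathcal F(\nu)$ contains no singletons, and $\nu^{=\{i,j\}}$ is a multiple of $\mathbf 1[x_i=x_j]-1/q$.

A *chain* in a set family $\mathcal F$ is a sequence $T_1,\dots,T_k$ of members with $T_i\not\subseteq T_1\cup\dots\cup T_{i-1}$ for all $i$. Let $r(\mathcal F)$ be the greatest length of a chain, and let
$$\operatorname{cost}_\beta(\mathcal F)=\max_{\text{chains }T_1,\dots,T_k}\big(k+(1-\beta)\mathbf 1[|T_1|=2]\big).$$
Both quantities are $0$ for the empty family.

### 2.2 Types and Thresholds

The *type* of an $L$-tuple of words is the empirical distribution of the rows of the $n\times L$ matrix that has these words as columns. A distribution $\tau$ on $\Sigma^L$ is *bad* if $x\sim\tau$ can be coupled with a random $S\in\binom\Sigma\ell$ so that $\Pr[x_i\notin S]\le\rho$ for all $i$. Define
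$$D_L=\min\{D(\tau):\tau\text{ bad}\},\qquad R_{L,\beta}=\frac{D_L}{L-\beta}.$$
The bad distributions form a compact convex set that is invariant under permutations of $\Sigma$. So the minimizer $\tau^*$ is unique and symmetric.

Words within distance $\rho$ of a common $\vec S$ have a bad type. By the method of types, $L$ independent uniform words have a bad type with probability at most $q^{-D_Ln+o(n)}$.

For an $\ell$-set $S$, let
$$P_S=\theta\,\mathrm{Unif}(S)+(1-\theta)U,\qquad\theta=1-\frac{q\rho}{q-\ell}\in(0,1).$$
Then $P_S(\Sigma\setminus S)=\rho$ and $D(P_S)=C$. Let $\tau^\circ$ be the bad type of [RY22]: choose $S$ uniformly, then draw $x_1,\dots,x_L$ independently from $P_S$. Its marginal on a set $K$ of $k$ coordinates satisfies
$$D(\tau^\circ_K)=kC-\Lambda+\xi_k,\qquad\text{where }\xi_k=H(S\mid x_1,\dots,x_k)\le\Lambda.\tag{2}$$
The $\ell$ most frequent symbols identify $S$ except with exponentially small probability. By Fano's inequality, $\xi_k$ therefore decays exponentially in $k$.

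**Lemma 2.1.** *We have $LC-\Lambda\le D_L\le LC-\Lambda+\xi_L$ and $D(\tau^*\|\tau^\circ)\le\xi_L$.*

*Proof.* Let $Q$ be a joint law of $(S,x)$ witnessing that $\tau^*$ is bad, and let $Q^\circ$ be the joint law defining $\tau^\circ$. Since $P_S$ is smaller off $S$ than on $S$, we have $\mathbb E_Q\log(1/P_S(x_i))\le h_{q,\ell}(\rho)$. Hence
$$0\le D(\tau^*\|\tau^\circ)\le D(Q\|Q^\circ)\le-H(\tau^*)+\Lambda+Lh_{q,\ell}(\rho)=D_L-(LC-\Lambda).$$
Now use $D_L\le D(\tau^\circ)$ and (2). ∎

It follows that, for all large $L$ and all $\beta\in[0,1]$,
$$C-\frac\Lambda L\le R_{L,\beta}\le C-\frac{\Lambda-C}{2L}.\tag{3}$$

### 2.3 Universal Ensembles

Composing $f$ with an independent uniform permutation of $\Sigma$ changes neither the collision events nor list-recoverability. In all lower bound proofs we assume that this has been done. Each $f(a)$ is then uniform, and for $a\ne b$ and $i\ge1$,
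$$\mathbb E[\phi_i(f(a))\phi_i(f(b))]=\frac{q\Pr[f(a)=f(b)]-1}{q-1}\le o(1).\tag{4}$$

We use the following form of the Johnson bound.

**Lemma 2.2.** *Let $v_1,\dots,v_N$ and $\psi$ lie in a real inner product space, with $\|v_i\|\le1$, $\|\psi\|\le B$ and $|\langle v_i,\psi\rangle|\ge\gamma>0$. Suppose that for each $i$, at most $\Delta$ indices $j$ (including $i$) have $\langle v_i,v_j\rangle>\gamma^2/(2B^2)$. Then $N\le4B^2\Delta/\gamma^2$.*

*Proof.* Keep $N'\ge N/2$ vectors whose inner products with $\psi$ have the same sign, and let $v$ be their sum. Then $(N'\gamma)^2\le B^2\|v\|^2\le B^2N'\Delta+(N'\gamma)^2/2$. ∎

**Corollary 2.3.** *Fix $B,\gamma>0$ and a universal ensemble, and let $n$ be large. For every function $\psi$ of $f$ with $|\psi|\le B$, only $O_{q,B,\gamma}(1)$ messages $a$ satisfy $|\mathbb E[\psi\,\phi_i(f(a))]|\ge\gamma$ for some $i\ge1$. Consequently, every universal ensemble has energy exponent at most $1$.*

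*Proof.* The first assertion follows from (4) and Lemma 2.2 with $\Delta=1$. For the second, write $e_{cd}=\frac1q\sum_{i\ge1}\phi_i(f(c))\phi_i(f(d))$. For fixed $a,b,c$, the first assertion leaves $O(1)$ messages $d$ with $\mathbb E[e_{ab}e_{cd}]>\gamma$. ∎

## 3 Lower Bound on List-Size for List-Recovery

Theorem 1.1 follows from two statements. The first is a criterion for a type to appear in every universal ensemble.

**Proposition 3.1.** *Let $\tau$ be a symmetric bad distribution on $\Sigma^L$ with $\Pr_\tau[x_i\ne x_j]>0$ for all $i\neq j$. Let $\beta\in[0,1]$ and $R_0\ge0$. Suppose that*
$$g_\tau(\nu)\le R_0\operatorname{cost}_\beta(\mathcal F(\nu))\tag{5}$$
*for every positive symmetric density $\nu$ on $\Sigma^L$. Then every universal ensemble of rate $R>R_0$ and energy exponent at most $\beta$ fails to be $(\rho,\ell,L)$-list-recoverable with probability $1-e^{-\Omega(n)}$.*

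The second verifies this criterion for the optimal bad type.

**Lemma 3.2.** *There is $L_0=L_0(q,\ell,\rho)$ such that, for all $L\ge L_0$ and $\beta\in[0,1]$, inequality (5) holds for every positive symmetric density, with $\tau=\tau^*$ and $R_0=R_{L,\beta}$.*

*Proof of Theorem 1.1.* The probability $\Pr_{\tau^\circ}[x_i\ne x_j]$ is a positive constant independent of $L$. By Lemma 2.1 and Pinsker's inequality, $\Pr_{\tau^*}[x_i\ne x_j]>0$ for large $L$. Apply Proposition 3.1 and Lemma 3.2. The last sentence of the theorem follows from Corollary 2.3. ∎

### 3.1 Proof of Proposition 3.1

**Step 1: Leaving room in the radius.** Let $\lambda=\min\{1/2,(R-R_0)/L\}$. Replace $\tau$ by its mixture with the uniform distribution on constant vectors, giving the latter weight $\lambda$. Every density has $\log\nu\le L$, and either $\nu\equiv1$ or its cost is at least $1$. So the new $\tau$ satisfies (5) with $R$ in place of $R_0$. It is symmetric, and it is bad for the smaller radius $(1-\lambda)\rho$.

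Choose $\zeta>0$ smaller than $\lambda\rho/2$ and smaller than every $\Pr_\tau[x_i\ne x_j]$. Consider $L$ words whose type is within total variation distance $\zeta$ of $\tau$. These words are distinct.

For each row, independently draw an input list from the conditional law of $S$ given that row, choosing arbitrarily for rows outside the support of $\tau$. Each word has expected distance at most $(1-\lambda/2)\rho$ from the resulting $\vec S$. By Hoeffding's inequality, for large $n$ some $\vec S$ is within distance $\rho$ of all the words. It therefore suffices to find $L$ codewords whose type is within $\zeta$ of $\tau$.

**Step 2: Generic tuples.** Fix $\delta\in(0,1)$, and put $\gamma=\delta q^{-3L}$ and $B=q^{L+1}$. In the rest of this proof, implied constants may depend on $q,L,\delta$.

Call a pair $(a,b)$ of distinct messages *light* if at most $M^{\beta+\delta}$ pairs $(c,d)$ have $\mathbb E[e_{ab}e_{cd}]>\gamma^2/(2B^2)$. By the energy assumption, all but $o(M^2)$ pairs are light.

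For $m\in\mathcal M^L$, let $\mu_m$ be the law of $f(m)=(f(m_1),\dots,f(m_L))$. Call $m$ *generic* if all pairs $(m_i,m_j)$ with $i\ne j$ are light and $\mu_m(x)\ge q^{-L-\delta}$ for all $x$.

A $1-o(1)$ fraction of tuples are generic. Indeed, take $\alpha\ne0$ and $i\in\operatorname{supp}\alpha$, and fix all entries other than $m_i$. By Corollary 2.3, only $O(1)$ values of $m_i$ make the $\alpha$-coefficient of the density of $\mu_m$ exceed a prescribed positive constant in absolute value.

**Step 3: The effect of one tuple on another.** Let $m,m'$ be generic. The function $\psi_m=\tau(f(m))/\mu_m(f(m))$ has mean $1$ and is bounded by $B$. Reweight the law of $f$ by $\psi_m$, and let $\bar\nu$ be the resulting density of $f(m')$. It is symmetric.

We discard its small components. Define
$$\mathcal F_{m,m'}=\{T\ne\emptyset:\|\bar\nu^{=T}\|_\infty>2^{-L}\delta\},\qquad\nu=\frac{1+2\delta+\sum_{T\in\mathcal F_{m,m'}}\bar\nu^{=T}}{1+2\delta}.$$
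Then $(1+2\delta)\nu\ge\bar\nu+\delta$. So $\nu$ is a symmetric density with $\nu\ge\delta/3$ and $\mathcal F(\nu)=\mathcal F_{m,m'}$.

We claim that, for each generic $m$ and each family $\mathcal F$,
$$\#\{m'\text{ generic}:\mathcal F_{m,m'}=\mathcal F\}=O\big(M^{L-\operatorname{cost}_\beta(\mathcal F)+\delta}\big).\tag{6}$$
This is trivial if $\mathcal F$ is empty. Otherwise, note that for every $T\in\mathcal F_{m,m'}$, some $\alpha$ with support $T$ satisfies
$$\Big|\mathbb E\Big[\psi_m\prod_{i\in T}\phi_{\alpha_i}(f(m'_i))\Big]\Big|\ge\gamma .$$
By Corollary 2.3, once all but one of the entries of $m'$ in $T$ are fixed, there are $O(1)$ choices for the remaining one. Take a chain $T_1,\dots,T_k$ attaining the cost, and choose the entries of $m'$ in the order $T_1,\ T_2\setminus T_1,\ \dots$. Each of the $k$ steps saves a factor of order $M$.

If $T_1=\{i,j\}$, the first step saves more. The component $\bar\nu^{=T_1}$ is a multiple of $\mathbf 1[x_i=x_j]-1/q$, so
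$$|\mathbb E[\psi_m e_{m'_im'_j}]|\ge2^{-L}\delta\,\frac{q-1}{q^2}\ge\gamma.$$
Apply Lemma 2.2 to the vectors $e_{ab}$ of light pairs, with $\Delta=M^{\beta+\delta}$. It leaves $O(M^{\beta+\delta})$ choices for $(m'_i,m'_j)$ in place of $M^2$. This proves (6).

**Step 4: The second moment.** Choose types $\tau_n\to\tau$ with denominator $n$. Let $A_m$ be the event that the encodings of $m_1,\dots,m_L$ have type $\tau_n$. For generic $m$,
$$\Pr[A_m]\ge q^{-n(D(\tau)+\delta+o(1))}.\tag{7}$$

Let $m,m'$ be generic and let $\nu$ be as in Step 3. Put $w=q^L\tau_n/\nu$, a bounded function with $\mathbb E_U[\nu w]=1$. On the event $A_{m'}$,
$$\prod_{t=1}^nw(f_t(m'))=q^{n(D(\tau)-g_\tau(\nu)+o(1))}.$$
Condition on any values of $f_1(m),\dots,f_n(m)$ that have type $\tau_n$. The rows $f_t(m')$ remain independent. By the AM–GM inequality, the conditional expectation of the product is at most
$$\Big(\sum_x\tau_n(x)\,\mathbb E[w(f(m'))\mid f(m)=x]\Big)^n=\big(\mathbb E_U[\bar\nu w]+o(1)\big)^n\le(1+2\delta+o(1))^n.$$
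All error terms are uniform in $m,m'$, since $\delta/3\le\nu\le q^L$. Markov's inequality, (7) and Step 1 now give
$$\frac{\Pr[A_{m'}\mid A_m]}{\Pr[A_{m'}]}\le q^{n(g_\tau(\nu)+4\delta+o(1))}\le q^{n(R\operatorname{cost}_\beta(\mathcal F_{m,m'})+4\delta+o(1))}.\tag{8}$$

Let $Z=\sum_{m\text{ generic}}\mathbf 1[A_m]/\Pr[A_m]$, so that $\mathbb EZ=(1-o(1))M^L$. There are $O(1)$ possible families $\mathcal F$, and the costs in (6) and (8) cancel. Hence
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge q^{-((R+4)\delta+o(1))n}.$$
As $\delta$ is arbitrary, some $A_m$ occurs with probability at least $q^{-o(n)}$.

**Step 5: Concentration.** Let $\Phi$ be the least total variation distance between $\tau$ and the type of the encodings of a tuple in $\mathcal M^L$. Changing one $f_t$ changes $\Phi$ by at most $1/n$. McDiarmid's inequality gives $\Pr[|\Phi-\mathbb E\Phi|\ge s]\le2e^{-2s^2n}$.

By Step 4, $\Phi\le o(1)$ with probability at least $q^{-o(n)}$. This forces $\mathbb E\Phi=o(1)$. Therefore $\Pr[\Phi>\zeta]\le e^{-\Omega(n)}$, and Step 1 completes the proof. ∎

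### 3.2 Proof of Lemma 3.2

In this subsection, asymptotic notation refers to $L\to\infty$, and implied constants depend only on $q,\ell,\rho$. We work with $\tau^\circ$ first and pass to $\tau^*$ at the end.

Let $\nu$ be a positive symmetric density on $\Sigma^L$. Write $\mathcal F=\mathcal F(\nu)$, $g(K)=\mathbb E_{\tau^\circ}\log\nu_K$ and $g=g([L])$.

The *greedy process* from a set $K_0\subseteq[L]$ runs as follows. While some member of $\mathcal F$ is not contained in $K_{i-1}$, choose such a member $T_i$ for which the *block* $J_i=T_i\setminus K_{i-1}$ is smallest, and put $K_i=K_{i-1}\cup J_i$. If the process stops after $k$ steps, then $\nu_{K_k}=\nu$.

**Claim 3.3.** *At each step, $g(K_i)-g(K_{i-1})\le C$. If $|J_i|\ge2$, then $g(K_i)-g(K_{i-1})\le\theta C$.*

*Proof.* By minimality, every member of $\mathcal F$ that is contained in $K_i$ but not in $K_{i-1}$ contains all of $J_i$. So $\omega=\nu_{K_i}/\nu_{K_{i-1}}$ has uniform average $1$ in each single coordinate of $J_i$.

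Condition on $S$ and on all coordinates but one of $J_i$, including those outside $J_i$. The remaining coordinate has law $P_S$. By (1), the conditional expectation of $\log\omega$ is at most $C$.

If $|J_i|\ge2$, leave two coordinates $x,x'$ of $J_i$ free instead. The conditional expectation is then
$$C-\mathbb E_{x'\sim P_S}D\big(P_S\,\|\,\omega(\cdot,x')U\big).$$
We have $P_S\ge(1-\theta)U$, and $\omega(\cdot,x')$ averages to $1$ over uniform $x'$. By convexity of divergence, the subtracted term is at least $(1-\theta)D(P_S\|U)=(1-\theta)C$. ∎

We also need that correlations on large sets gain little unless they form long chains. The proof is in Appendix A.

**Claim 3.4.** *For every integer $r\geq1$ there is $s=s(r,q,\theta)$ with the following property. Let $I$ be any finite set and $\omega$ a positive density on $\Sigma^I$. If $r(\mathcal F(\omega))\le r$ and all members of $\mathcal F(\omega)$ have size at least $s$, then $\mathbb E_{x\sim P_S^I}\log\omega(x)\le1$ for every $S$.*

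The next claim is the main step.

**Claim 3.5.** *Let $L$ be large, $\mathcal F\ne\emptyset$ and $r=r(\mathcal F)$. At least one of the following holds.*

- *(a) $g\le r\big(C-\frac{\Lambda+1}L\big)$.*
- *(b) For some $j\le L$, the family $\mathcal F$ has a chain of length $j-1$ that begins with a pair, and $g\le jC-\Lambda+e^{-\Omega(L)}$.*

*Proof.* Put $b=\Lambda+1$ and suppose that (a) fails. As $r\le L$,
$$g>rC-rb/L\ge rC-b.\tag{9}$$

*Almost all blocks are singletons.* Run the greedy process from $\emptyset$. Suppose that it produces $k\le r$ blocks, of which $t$ have size at least $2$. Since $\mathcal F$ has no singletons, $t\ge1$. Claim 3.3 gives $g\le kC-t(1-\theta)C$. Comparing with (9),
$$(r-k)C+t(1-\theta)C<rb/L\le b.$$
Hence $r-k\le b/C$, $t=O(1)$ and $r=\Omega(L)$. In particular, $k=\Omega(L)$.

*All but the last few blocks are small.* Let $d=\lceil(b+1)/C\rceil$, fix $i\le k-d$, and put $I=J_i\cup\dots\cup J_{i+d-1}$. For each fixed value of $x_{K_{i-1}}$, the ratio $\omega=\nu_{K_{i-1}\cup I}/\nu_{K_{i-1}}$ is a positive density on $\Sigma^I$. Every member of $\mathcal F(\omega)$ has the form $T\setminus K_{i-1}$, with $T\in\mathcal F$ and $T\subseteq K_{i-1}\cup I$. By the greedy rule, it has size at least $|J_i|$.

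A chain in $\mathcal F(\omega)$ lifts to members of $\mathcal F$ that can replace $T_i,\dots,T_{i+d-1}$ in the greedy chain. The result is still a chain, so
$$r(\mathcal F(\omega))\le d+r-k\le2d.$$
If $|J_i|\ge s(2d,q,\theta)$, Claim 3.4 bounds the total gain of these $d$ blocks by $1$. Then $g\le(k-d)C+1\le rC-b$, contradicting (9). Thus $|J_i|=O(1)$ for all $i\le k-d$.

*Many pairs belong to $\mathcal F$.* Let $K=K_{k-d}$. The previous two steps give $|K|=k+O(1)=\Omega(L)$. Also $g(K)\ge g-dC\ge|K|C-O(1)$. By (1) and (2),
$$D(\tau^\circ_K\,\|\,\nu_KU)=O(1).\tag{10}$$
Let $N_a$ count the occurrences of the symbol $a$ in $x_K$, and consider
$$V(x)=\frac1{|K|^2}\sum_{i,i'\in K}\Big(\mathbf 1[x_i=x_{i'}]-\frac1q\Big)=\sum_{a\in\Sigma}\Big(\frac{N_a}{|K|}-\frac1q\Big)^2\ge0.$$
The number $v=\sum_a(P_S(a)-1/q)^2$ is positive and does not depend on $S$. By the law of large numbers, the event $V\ge v/2$ has $\tau^\circ$-probability at least $1/2$ for large $L$.

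Let $p$ be the probability of this event under $\nu U$. Data processing and (10) give $\frac12\log(1/p)-\log2\le O(1)$. So $p=\Omega(1)$, and $\mathbb E_{\nu U}V=\Omega(1)$.

If $i\ne i'$ and $\{i,i'\}\notin\mathcal F$, then $\nu_{\{i,i'\}}\equiv1$, and the corresponding term of $V$ has mean zero. The diagonal terms contribute $O(1/L)$. Hence $\mathcal F$ contains $\Omega(L^2)$ pairs.

*Restarting from a star.* Some index lies in $\Omega(L)$ of these pairs. The pairs through it form a chain of length $|K'|-1$, where $K'$ is their union. Continue this chain by the greedy process from $K'$, for $k'$ further steps, and put $j=|K'|+k'\le L$. By Claim 3.3, (1) and (2),
$$g\le g(K')+k'C\le D(\tau^\circ_{K'})+k'C=jC-\Lambda+\xi_{|K'|}.$$
Since $|K'|=\Omega(L)$, this is (b). ∎

*Proof of Lemma 3.2.* If $\mathcal F=\emptyset$, then $\nu\equiv1$ and there is nothing to prove. If $\operatorname{cost}_\beta(\mathcal F)\ge L-\beta$, then (5) follows from $g_{\tau^*}(\nu)\le D_L$. Assume that neither holds.

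Apply Claim 3.5 to $\nu'=(1-L^{-2})\nu+L^{-2}$, which has the same family $\mathcal F$. In case (a), inequality (3) gives $g_{\tau^\circ}(\nu')\le rR_{L,\beta}-1/L$. In case (b), the cost is at least $j-\beta$, so $j\le L-1$. By Lemma 2.1 and (3),
$$(j-\beta)R_{L,\beta}=D_L-(L-j)R_{L,\beta}\ge jC-\Lambda+\frac{\Lambda-C}{2L}.$$
In both cases,
$$g_{\tau^\circ}(\nu')\le R_{L,\beta}\operatorname{cost}_\beta(\mathcal F)-\Omega(1/L).$$

Finally, $-2\log L\le\log\nu'\le L$. By Lemma 2.1 and Pinsker's inequality, $\tau^*$ and $\tau^\circ$ are exponentially close in total variation. Therefore
$$g_{\tau^*}(\nu)\le g_{\tau^*}(\nu')+O(L^{-2})\le g_{\tau^\circ}(\nu')+O(L^{-2}).$$
For large $L$, the slack $\Omega(1/L)$ absorbs the error. ∎

### 3.3 List-recoverability of coset ensembles

*Proof of Theorem 1.2.* Put $k=\lfloor\beta Rn\rfloor$ and $N=\lceil q^{(1-\beta)Rn}\rceil$. A message $(j,u)\in[N]\times\mathbb F_q^k$ is encoded as $\vec b_j+Gu$, where $G\in\mathbb F_q^{n\times k}$ and $\vec b_1,\dots,\vec b_N\in\mathbb F_q^n$ are independent and uniform.

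**Energy.** Identify $(j,u)$ with the vector in $\mathbb F_q^{N+k}$ formed by the $j$-th standard basis vector followed by $u$. Then $f$ is a uniform linear form, so the ensemble is universal. Moreover, $\mathbb E[e_{ab}e_{cd}]=0$ unless $a-b$ and $c-d$ are parallel.

If $a,b$ have different indices $j$, this leaves $O(q^k)$ pairs $(c,d)$. At most $Mq^k$ pairs $(a,b)$ have the same index, and each leaves $O(M)$ pairs $(c,d)$. The total is $O(M^2q^k)=M^{2+\beta+o(1)}$.

**Reduction.** Lowering $R$ passes to a subcode. So by (3) we may assume that $\varepsilon=C-R$ lies in $(0,2\Lambda/L]$. From $(L-\beta)R<D_L$ and Lemma 2.1,
$$\Lambda-\beta R-\varepsilon L<\xi_L.\tag{11}$$
Let $B(\vec S)=\{\vec x:d(\vec x,\vec S)\le\rho\}$ and $P_{\vec S}=\prod_tP_{S_t}$. Each point of $B(\vec S)$ has $P_{\vec S}$-mass at least $q^{-(1-C)n}$. So $B(\vec S)$ has uniform measure at most $q^{-Cn}$.

**The linear part.** Let $X(\vec S,\vec b)=\#\{u:\vec b+Gu\in B(\vec S)\}$. We claim that there are $K,\sigma>0$, depending only on $q,\ell,\rho,\beta$, such that whp $G$ is injective and, for every $\vec S$,
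$$\max_{\vec b}X(\vec S,\vec b)\le K,\qquad\Pr_{\vec b}[X(\vec S,\vec b)\ge2]\le q^{k-Cn-\sigma n}.\tag{12}$$

Define
$$w_{\vec S}(\vec v)=q^{Cn}\Pr_{\vec x\sim U}[\vec x\in B(\vec S),\ \vec x+\vec v\in B(\vec S)].$$
Its average over $\vec v$ is at most $q^{-Cn}$. Since $\gcd(q,\ell)=1$, no $\ell$-set is invariant under a nonzero translation. So, for a constant $\kappa<1$,
$$w_{\vec S}(\vec v)\le\sum_{\vec x}\sqrt{P_{\vec S}(\vec x)P_{\vec S}(\vec x+\vec v)}\le\kappa^{\operatorname{wt}(\vec v)},$$
where $\operatorname{wt}$ counts nonzero coordinates.

As $k\le Cn$ and $C<1$, a union bound shows that whp $\operatorname{wt}(Gu)\ge\eta n$ for all $u\ne0$, where $\eta=\eta(q,C)>0$. In particular, $G$ is then injective. Choose $\sigma>0$ with $\kappa^\eta\le q^{-2\sigma}$ and $2\sigma\le(1-\beta)C$, so that $q^{k-Cn}\le q^{-2\sigma n}$. Fix an integer $d>\Lambda/\sigma$, and let
$$W_{\vec S}=\sum_{u\ne0}\min\{w_{\vec S}(Gu),q^{-2\sigma n}\}.$$
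Expand $W_{\vec S}^d$. There are $O(q^{ki})$ tuples $(u_1,\dots,u_d)$ of rank $i$, and each contributes at most $q^{-Cin}q^{-2\sigma(d-i)n}$ in expectation. Thus $\mathbb EW_{\vec S}^d=O(q^{-2\sigma dn})$.

By Markov's inequality and a union bound over the $q^{\Lambda n}$ tuples $\vec S$, whp $W_{\vec S}\le q^{-\sigma n}$ for all $\vec S$. The weight bound makes the truncation inactive. Hence
$$\Pr_{\vec b}[X(\vec S,\vec b)\ge2]\le q^{k-Cn}\sum_{u\ne0}w_{\vec S}(Gu)\le q^{k-Cn-\sigma n}.$$

For the first part of (12) we argue as in [ZP81]. If some $X(\vec S,\vec b)$ exceeds $K=q^d$, then $G$ maps $d$ linearly independent vectors into a single set $B(\vec S')$. This has probability at most $q^{\Lambda n}q^{d(k-Cn)}=o(1)$.

**The cosets.** Fix such a $G$. Suppose that $L$ messages are encoded into one $B(\vec S)$. Say that $s$ indices $j$ occur exactly once among these messages and $t$ indices occur more than once. Then $s+t\le L\le s+Kt$.

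*Case 1: $t=0$.* Translating all $L$ words by a vector $Gu$, we may assume that the first message has $u=0$. There are at most $M^Lq^{-k}$ such tuples, and each is encoded as $L$ independent uniform words. So this case has probability at most $q^{((L-\beta)R-D_L+o(1))n}=o(1)$.

*Case 2: $t\ge1$.* Translating $\vec S$ by $Gu$ does not change any $X(\vec S,\vec b_j)$. This action is free, because $G$ is injective and $\gcd(q,\ell)=1$. So it suffices to consider $q^{\Lambda n-k}$ tuples $\vec S$, one from each orbit.

The $\vec b_j$ are independent, and $\Pr_{\vec b}[X(\vec S,\vec b)\ge1]\le q^{k-Cn}$. By (11) and (12), the probability for given $s,t$ is at most
$$q^{\Lambda n-k}\big(Nq^{k-Cn}\big)^{s+t}q^{-\sigma tn}=q^{(\Lambda-\beta R-\varepsilon(s+t)-\sigma t+o(1))n}\le q^{(\xi_L-t(\sigma-K\varepsilon)+o(1))n}.$$
For large $L$ we have $K\varepsilon\le\sigma/2$ and $\xi_L<\sigma/2$, so this is $o(1)$. Summing over $s$ and $t$ finishes the proof. ∎

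*Proof of Corollary 1.3.* With $R=C-\varepsilon$, Lemma 2.1 gives
$$\Lambda-\beta R-\varepsilon L-\xi_L\le(L-\beta)R-D_L\le\Lambda-\beta R-\varepsilon L.$$
In both parts $L=\Theta(1/\varepsilon)$, so $L$ is large enough for the relevant theorem. In part 1, the left side is at least $\delta\varepsilon-\xi_L>0$, and Theorem 1.1 applies. In part 2, the right side is negative, and Theorem 1.2 applies. ∎

## 4 List-Decoding with Small Lists

We now prove Theorem 1.4, so $\ell=1$. Let $\operatorname{pl}(x)$ be the largest multiplicity of a symbol in $x\in\Sigma^L$. Every bad distribution satisfies
$$\mathbb E[L-\operatorname{pl}(x)]\le\rho L.\tag{13}$$
Conversely, an exchangeable distribution satisfying (13) is bad: take as the centre a uniformly chosen most frequent symbol. Maximizing entropy under the single linear constraint (13) gives an exchangeable distribution. Hence $D_L$ is the minimum of $D(\tau)$ subject to (13), and
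$$\tau^*(x)\propto t^{L-\operatorname{pl}(x)}\quad\text{for some }t\in(0,1].$$
Equality holds in (13) when $t<1$.

Let $d_k$ be the divergence from uniform of a $k$-coordinate marginal of $\tau^*$. Then $d_1=0$, and the increments $d_k-d_{k-1}=1-H(x_k\mid x_1,\dots,x_{k-1})$ are nondecreasing. Therefore
$$d_k\le(k-1)\frac{D_L}{L-1}.\tag{14}$$

By Proposition 3.1 with $\beta=1$, the first assertion of the theorem follows once we show
$$g_{\tau^*}(\nu)\le r\,\frac{D_L}{L-1},\qquad r=r(\mathcal F(\nu)),\tag{15}$$
for every positive symmetric density $\nu$. If $r\ge L-1$, this follows from (1). If the union of $\mathcal F(\nu)$ has at most $r+1$ elements, it follows from (1) and (14). Any two distinct nonempty sets form a chain in some order, so few cases remain.

### 4.1 List-of-3 Decoding for Binary Alphabet

Let $q=2$ and $L=4$. By symmetry, all members of $\mathcal F=\mathcal F(\nu)$ have even size. Put $Z=1+4t+3t^2$, and let $X=x_1+x_2+x_3+x_4\in\mathbb F_2$. For a random variable, $D(\cdot)$ denotes the divergence of its law from uniform.

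**Case 1: $r=1$.** The remaining family is $\mathcal F=\{1234\}$, so $\nu$ is a function of $X$. Under $\tau^*$,
$$\mathbb E(-1)^X=\frac{(1-t)(1-3t)}Z,\qquad\mathbb E(-1)^{x_1+x_2}=\frac{(1-t)(1+t)}Z.$$
Since $|1-3t|\le1+t$, we get $g_{\tau^*}(\nu)\le D(X)\le d_2\le D_4/3$.

**Case 2: $r=2$.** If $\mathcal F$ contains two intersecting pairs, then all its members lie in their three-element union, a case already covered. Otherwise, after relabelling, $\mathcal F\subseteq\{12,34,1234\}$. Then $\nu$ is a function of $Y=(x_1+x_2,x_3+x_4)$.

Let $Y'=(x_1+x_3,x_2+x_4)$, which has the same law as $Y$. Each of $Y,Y'$ determines $X$, and together they determine $x$ up to complementation. By submodularity of entropy,
$$2H(Y)\ge H(Y,Y')+H(X)=(3-D_4)+(1-D(X)).$$
Thus $g_{\tau^*}(\nu)\le D(Y)\le(D_4+D(X))/2\le2D_4/3$.

### 4.2 List-of-2 Decoding for Arbitrary Alphabets

Let $L=3$. The remaining family is $\mathcal F(\nu)=\{123\}$, which forces $q\ge3$. By (14), it suffices to show $g_{\tau^*}(\nu)\le d_2$.

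The density $\nu$ is symmetric and has average $1$ in each coordinate. So it takes values $a_0,a_1,a_2$ on triples with one, two and three distinct symbols, where
$$a_0+(q-1)a_1=q,\qquad 2a_1+(q-2)a_2=q.$$
Under $\tau^*$, these three classes have probabilities proportional to the three terms of
$$Z=1+3(q-1)t+(q-1)(q-2)t^2.$$

Let $\varphi(p)=D(\mathrm{Ber}(p)\|\mathrm{Ber}(1/q))$. Then $d_2=\varphi(p)$ for $p=(1+(q-1)t)/Z$. Put $s=3t-2t^2$ and $W=1+(q-1)s\le Z$. The AM–GM inequality gives $a_1^2a_2^{q-2}\le1$, so
$$Z\,g_{\tau^*}(\nu)\le\log a_0+(q-1)s\log a_1\le W\varphi(1/W).$$
The last step uses that $(a_0/q,(q-1)a_1/q)$ is a probability vector.

**Case 1: $t\le1/2$.** Here $2t\le s\le1$. Hence $W\le q$ and $W(1+(q-1)t)\ge Z$, which means $1/q\le1/W\le p$. So $g_{\tau^*}(\nu)\le\varphi(1/W)\le\varphi(p)$.

**Case 2: $t>1/2$.** Here $s\ge1$, so $W\ge q$. With $A=(q-1)(1-t)/q$, direct calculation gives
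$$W\Big(\frac1q-\frac1W\Big)=A(2t-1)\le A,\qquad Z\Big(p-\frac1q\Big)=A(1+(q-2)t).$$
By Taylor's theorem, $\varphi(a)=(a-1/q)^2/(2z(1-z)\ln q)$ for some $z$ between $a$ and $1/q$. Put $c=2(1-1/q)\ln q$. Then
$$cW\varphi(1/W)\le A^2\le A^2\,\frac{(1+(q-2)t)^2}{1+(q-1)t}\le cZ\varphi(p),$$
where the middle step uses $2(q-2)\ge q-1$. Again $g_{\tau^*}(\nu)\le d_2$. This completes the proof of (15).

### 4.3 Random Linear Codes Attain the Bound

The second assertion of Theorem 1.4 appears in [GMR+21] for $q=2$ and $L=3$. It appears in [RY22] for $q\ge3$, $L=3$, $\rho<1/3$, and for $q=2$, $L=4$, $\rho<5/16$. We include a short argument that covers all radii and needs no numerical checks.

Let $0<R<D_L/(L-1)$, so that $t<1$. A list of $L$ codewords in a ball can be translated so that one of its messages is $0$. The expected number of such lists whose other $L-1$ messages are linearly independent is at most $M^{L-1}q^{-D_Ln+o(n)}=o(1)$. Indeed, a uniformly random translation turns their encodings into $L$ independent uniform words. It remains to exclude dependent lists.

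For $L=3$, a dependent list is collinear and yields a nonzero codeword of weight at most $3\rho n/2$. Let $p=\min\{3\rho/2,1-1/q\}$. Consider $(z,z+E_1,z+E_2)$, where $z,E_1,E_2$ are independent, $z$ is uniform, and each $E_i$ is a uniform nonzero element with probability $p$ and is $0$ otherwise. Its law satisfies (13), so $D_3\le2(1-h_q(p))$. As $D_3>0$, we have $p=3\rho/2$ and $R<1-h_q(3\rho/2)$. So whp no such codeword exists.

For $q=2$ and $L=4$, a dependent list is a plane. It yields two linearly independent messages whose encodings have joint support of size at most $2\rho n$. With $u=t^{4/3}$, a given pair has this property with probability at most $(u^{-2\rho}(1+3u)/4)^n$. By Hölder's inequality,
$$(1+3u)^3\le(1+3t)^2(1+3t^2)\le(1+3t)^2(1+t)^2=Z^2,$$
where $Z=1+4t+3t^2$. Since $D_4=3-\log Z+4\rho\log t$, the probability is at most $2^{-2D_4n/3}$. A union bound over $M^2$ pairs completes the proof of Theorem 1.4. ∎

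## A Proof of Claim 3.4

Write $\mathcal F=\mathcal F(\omega)$.

First, $\omega\le q^r$. Let $F\subseteq I$ be a maximal set containing no member of $\mathcal F$. For each $i\notin F$, some member contains $i$ and lies in $F\cup\{i\}$. These members form a chain, so $|I\setminus F|\le r$. Since $\omega_F\equiv1$, the bound follows.

Second, $\mathcal F$ has at most $(rw+1)^r$ members of size $w$. A maximal chain among these members has length at most $r$, and its union contains all of them. So they lie in a set of size at most $rw$. They cannot shatter a set of size $r+1$, because members with distinct singleton traces on that set would form a chain of length $r+1$. The Sauer–Shelah lemma gives the bound.

Now let $K\subseteq I$ contain each index independently with probability $\theta$. A sample from $P_S^I$ is obtained by drawing the coordinates in $K$ uniformly from $S$ and the others uniformly from $\Sigma$. The marginal $\omega_K$ is identically $1$ unless $K$ contains a member of $\mathcal F$, and it is always at most $q^r$. Hence
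$$\mathbb E_{P_S^I}\,\omega\le1+q^r\sum_{T\in\mathcal F}\theta^{|T|}\le1+q^r\sum_{w\ge s}(rw+1)^r\theta^w\le2,$$
once $s$ is large in terms of $r,q,\theta$. By Jensen's inequality, $\mathbb E_{P_S^I}\log\omega\le\log_q2\le1$. ∎
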